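\documentclass[10pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}

\def\I{\mathcal{I}}
\def\Ot{\widetilde{O}}
\def\distswap{\Delta^\textup{swap}}
\def\distedge{\Delta^\textup{edge}}
\def\distvert{\Delta^\textup{vert}}

\title{Finding stable matchings in near-linear time when preferences are pieced together from a master list}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Fix a master list of the agents, and write each strict preference list as a concatenation of \emph{runs}, that is, intervals of the master list. Every strict preference system can be encoded in this way. If $n$ agents have complete lists that are $k$ swaps or $k$ edge deletions away from admitting a master list, then $O(n+k)$ runs suffice.

Given an encoding with $N$ runs, we find a stable matching, or show that none exists, in deterministic time $N\log^{O(1)}N$. The system need not be bipartite. For bipartite systems we obtain, within the same bound, the man-optimal stable matching and a digraph representing the rotation poset, and we find an egalitarian stable matching in time $N^{1+o(1)}$. Deferred acceptance can need $\Theta(N^2)$ proposals on such inputs. The key step is a geometric proof that all but $O(N\log^3N)$ changes of partner repeat an earlier change in a shifted position, and can therefore be performed in batches.
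\end{abstract}

\section{Introduction}
\label{sec:intro}

In a preference system, each agent ranks the agents with whom it may be matched. The most basic task is to find a stable matching. For $n$ agents this takes $O(n^2)$ time, by the algorithm of Gale and Shapley~\cite{GS62} in the bipartite case and by that of Irving~\cite{Irv85} in general. For unrestricted preferences, quadratic time is necessary~\cite{NH90,GNOR19}.

If all rankings are derived from one master list, the problem is much simpler: agents can choose their partners greedily in the order of the list~\cite{IMS08}. Schlotter~\cite{Sch22} introduced three measures of the distance from this ideal, namely the number $\distswap$ of swaps, $\distedge$ of edge deletions, or $\distvert$ of vertex deletions needed to reach it. She showed that several hard problems become tractable at small distance, and asked which further problems benefit from closeness to a master list.

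We take up this question for the problem of finding a stable matching itself. A complete market with $k$ exceptional pairs can be described in $O(n+k)$ words, but the standard methods do not solve it in comparable time. Deferred acceptance makes $\Theta(n^2)$ proposals even for $k=0$, while guessing which exceptional pairs are matched, as in~\cite{Sch22}, takes $2^k$ trials. The difficulty is that one exception can change the partners of $\Theta(n)$ agents, and this can trigger further exceptions anywhere in the market.

\subsection{Our contribution}

We show that near-linear time suffices, and we do so in a considerably more general model. A \emph{run} is a sequence of agents that are consecutive in the master list, taken in the order of that list. A \emph{run encoding} presents every preference list as a concatenation of runs, each given by its first and last element. Below, $\Ot$ hides factors polylogarithmic in the input size.

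\begin{theorem}
\label{thm:main}
Let $\I$ be a strict preference system given by a run encoding with $N$ runs. There are deterministic algorithms that
\begin{itemize}
\item[(i)] find a stable matching of $\I$, or report that there is none, in $\Ot(N)$ time;
\item[(ii)] for bipartite $\I$, find the man-optimal and the woman-optimal stable matching in $\Ot(N)$ time;
\item[(iii)] for bipartite $\I$, construct in $\Ot(N)$ time a digraph whose reachability relation, restricted to a designated set of vertices, is the rotation poset of~$\I$;
\item[(iv)] for bipartite $\I$, find an egalitarian stable matching in $N^{1+o(1)}$ time.
\end{itemize}
\end{theorem}

For complete lists, a master list witnessing $\distswap\le k$ or $\distedge\le k$ gives an encoding with $N=O(n+k)$, and one witnessing $\distvert\le k$ gives $N=O(n+nk)$; see Lemma~\ref{lem:dist}. The number of runs can also be far smaller than these bounds, because moving or deleting an entire block of the master list costs only $O(1)$ runs. The encoding is part of the input: producing it from explicit lists takes time proportional to their length.

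The proof draws the runs of men as horizontal segments and those of women as vertical segments. When one man displaces another, their new pairs span a rectangle. If this rectangle contains no end of a segment, then the first man is bound to follow the second to the next woman, provided that both pairs are still present when he next moves. We prove that all but $O(N\log^3N)$ moves arise in this way (Theorem~\ref{thm:manual}). We then show how to perform a whole sequence of such moves in amortized polylogarithmic time.

\subsection{Related work}

The closest work is that of K\"unnemann, Moeller, Paturi, and Schneider~\cite{KMPS19}, who asked when succinct preferences allow subquadratic algorithms. They gave such algorithms for special cases of the attribute model, and conditional quadratic lower bounds when there are many attributes. For agents who choose among $d$ common lists they gave a fast test of stability, leaving the search problem open. Their models differ from ours. Meeks and Rastegari~\cite{MR20} studied markets with few types of agents and some exceptions, and Cheng and Rosenbaum~\cite{CR20} studied markets in which each agent is ranked similarly by everyone. The algorithms of these two papers, like those of~\cite{Sch22}, address the parameterized complexity of hard problems. We are not aware of an earlier subquadratic algorithm even for complete bipartite markets with $O(n)$ exceptional pairs.

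We build on several known ideas. The search for rotations with a stack is due to Gusfield~\cite{Gus87}. Dean and Munshi~\cite{DM10} used dynamic trees to batch proposals along paths and cycles in the stable allocation problem, where the graph is explicit and the capacities are large. They also treated non-bipartite instances through the bipartite double cover, as we do. One step of our analysis adapts the heavy--light argument of Sleator and Tarjan~\cite{ST83}.

\subsubsection{Organization.}
Section~\ref{sec:prelim} recalls the facts we need about rotations, and Section~\ref{sec:initial} defines the input model and the process to be simulated. Section~\ref{sec:main} contains the main argument and proves part~(ii) of Theorem~\ref{thm:main}. The other parts are derived in Section~\ref{sec:applic}. Section~\ref{sec:summary} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

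We work on a word RAM, and use balanced search trees, segment trees, and range trees as in~\cite{BCKO08}. Logarithms have base~2, and $n$ is the number of agents. A \emph{dyadic interval of level~$\ell$} is a set $\{j2^\ell,\dots,(j+1)2^\ell-1\}$ contained in $[0,2^L)$, where $2^L$ is the least power of two exceeding~$n$. Every interval of integers in this range is a disjoint union of $O(\log n)$ dyadic intervals.

\subsection{Preference systems}

In a \emph{strict preference system}, every agent has a strictly ordered list of some other agents. Two agents form an \emph{edge} if each lists the other. Unreciprocated entries do not affect stability, and we allow them because they can shorten the encoding. We discard agents with empty lists. In a \emph{bipartite} system the agents are men and women, and each lists only agents of the other side.

An edge outside a matching \emph{blocks} it if each of its agents is unmatched or prefers the other to its partner. A matching is \emph{stable} if no edge blocks it. A stable matching is \emph{egalitarian} if it minimizes the sum, over all matched agents, of the position of the partner in the agent's list. A bipartite system has a \emph{man-optimal} stable matching, which is the best stable matching for every man and the worst for every woman. The \emph{woman-optimal} one is defined symmetrically.

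\subsection{Rotations}

Let $M$ be a matching in a bipartite system. A woman $w$ \emph{accepts} a man~$m$ in~$M$ if they form an edge and $w$ is unmatched or prefers $m$ to $M(w)$. Let $s_M(m)$ be the first woman on the list of $m$ who accepts him, if there is one.

A \emph{cycle} of $M$ is a cyclic sequence $m_1,\dots,m_r$ of distinct matched men with $s_M(m_i)=M(m_{i+1})$ for all~$i$. To \emph{eliminate} it is to reassign each $m_i$ to $s_M(m_i)$. If $M$ is stable, the cyclic sequence of pairs $(m_i,M(m_i))$ is called a \emph{rotation}. An agent whose partner changes \emph{passes} the entries of its list strictly between the old and the new partner. We use the following classical facts.

\begin{proposition}[\cite{IL86,Gus87,GI89}]
\label{prop:rot}
The rotations of a strict bipartite system carry a partial order, the \emph{rotation poset}, with the following properties.
\begin{itemize}
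\item[(a)] If we start from the man-optimal stable matching and eliminate cycles as long as possible, then we eliminate each rotation once, in the order of a linear extension, and end in the woman-optimal stable matching.
\item[(b)] The stable matchings $M$ correspond bijectively to the down-sets $R(M)$ of the poset. We obtain $M$ from the man-optimal stable matching by eliminating $R(M)$ in any order compatible with the poset.
\item[(c)] The order is generated by two types of arcs $\sigma\to\rho$. In type~1, $\sigma$ creates a pair that $\rho$ destroys. In type~2, for some edge $\{m,w\}$, woman $w$ passes $m$ in~$\sigma$ and man $m$ passes $w$ in~$\rho$.
\end{itemize}
\end{proposition}

\section{Problem definition and initial results}
\label{sec:initial}

\subsection{Run encodings}

Number the agents $1,2,\dots$ in the order of the master list, best first. In a bipartite system we number the two sides separately. A run is then a sequence $p,p+1,\dots,q$, stored as $(p,q)$. The input gives each list as a sequence of disjoint runs, and $N\ge n$ denotes the total number of runs. Since runs may have length one, every strict preference system has such an encoding.

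\begin{lemma}
\label{lem:dist}
Let $\I$ be a strict preference system on a complete or complete bipartite graph. If $\I$ admits a master list after the deletion of $k$ edges, then $\I$ has an encoding with at most $2n+6k$ runs with respect to this master list.
\end{lemma}
\begin{proof}
Let $v$ be incident to $d$ deleted edges. Without these entries, its list arises from the master list by omitting at most $d+1$ agents, counting $v$ itself. Thus it has at most $d+2$ runs. Restoring an entry adds at most two runs. Summing $3d+2$ over all agents gives the bound.
\qed
\end{proof}

The bounds in Section~\ref{sec:intro} follow, since $\distedge\le\distswap$ by~\cite{Sch22} and deleting a vertex removes fewer than $n$ edges.

There is no converse. Divide each side of a balanced complete market into two equal regions, and let everyone rank their own region first, following the master list within each region. Then $N\le 2n$. However, any two men from different regions disagree on any two women from different regions. Deleting an edge destroys only $O(n^2)$ of these $\Theta(n^4)$ conflicts, so $\distedge=\Omega(n^2)$.

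\subsection{Deferred acceptance as a sequence of eliminations}

Until the end of Section~\ref{sec:main}, the system is bipartite. A \emph{state} consists of a set of \emph{admitted} men and a stable matching $M$ of the subsystem formed by these men and all women. Initially, no man is admitted.

The \emph{walk} from a man $m_1$ is the sequence given by $m_{i+1}=M(s_M(m_i))$. It either runs into a cycle, or stops at a man $m_r$ for whom $s_M(m_r)$ is undefined or unmatched. In the latter case, if $m_1$ is not admitted, we may \emph{eliminate the path} $m_1,\dots,m_r$: we admit $m_1$ and reassign each $m_i$ to $s_M(m_i)$, leaving $m_r$ unmatched if $s_M(m_r)$ is undefined. An \emph{elimination} is the elimination of a cycle or of a path, and the reassignment of one man is a \emph{move}.

Suppose that an elimination turns $M$ into $M'$. No woman becomes worse off, so a woman who accepts $m$ in $M'$ also accepts him in~$M$. Moreover,
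\begin{equation}
\label{eq:star}
\parbox{0.85\textwidth}{each man matched in $M'$ likes his partner in $M'$ at least as much as every woman who accepts him in $M$.}
\end{equation}
For men who move this is the definition of $s_M$, and for the others it follows from stability. An admitted man who is unmatched in $M'$ is accepted by nobody. Hence $M'$ is again a state.

\begin{algorithm}[t]
\caption{The process to be simulated}
\label{alg:process}
\begin{algorithmic}[1]
\ForAll{men $m$} \Comment{Phase 1}
  \While{the walk from $m$ runs into a cycle} eliminate this cycle.
  \EndWhile
  \State Eliminate the path starting at $m$.
\EndFor
\While{the current matching has a cycle} eliminate it. \Comment{Phase 2}
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:process} terminates because eliminating a cycle makes some women better off. Its first phase is a form of deferred acceptance.

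\begin{lemma}
\label{lem:phase1}
Phase~1 ends with the man-optimal stable matching.
\end{lemma}
\begin{proof}
Let $M^*$ be a stable matching of the whole system. It suffices to show that, throughout Phase~1, every woman likes $M^*$ at least as much as the current matching~$M$. Assume this for $M$, and consider the walk $m_1,m_2,\dots$ from a man who is not admitted. We show by induction that $w_i=s_M(m_i)$, if defined, has a partner in $M^*$ at least as good as~$m_i$.

If $m_i$ has a partner $u$ in $M^*$, then $M(u)\ne m_i$. This is clear for $i=1$. For $i>1$, his current partner $w_{i-1}$ is matched in $M^*$ to a man at least as good as $m_{i-1}$, whom she prefers to~$m_i$. Thus $u$ accepts $m_i$ in $M$. Consequently, in $M^*$ the man $m_i$ is unmatched or has a partner no better than $w_i$, and the claim follows from the stability of~$M^*$.
\qed
\end{proof}

\section{Simulating deferred acceptance in near-linear time}
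\label{sec:main}

Algorithm~\ref{alg:process} may make $\Theta(N^2)$ moves, so we cannot list them. We prove the following theorem, which contains part~(ii) of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:simulate}
Given a run encoding of a strict bipartite system with $N$ runs, we can compute in $\Ot(N)$ time the man-optimal and woman-optimal stable matchings and a linear extension of the rotation poset. Each rotation is reported by listing the agents that it takes to a different run, with their old and new runs.
\end{theorem}

Sections~\ref{sec:geometry} and~\ref{sec:auto} apply to an arbitrary sequence of eliminations starting from the initial state. Section~\ref{sec:algorithm} describes the implementation.

\subsection{The geometry of an elimination}
\label{sec:geometry}

The point $(m,w)$ lies in row $m$ and column $w$. Rows increase downwards and columns to the right. We draw a run $p,\dots,q$ of a man $m$ as the segment $\{m\}\times[p-\frac13,q+\frac13]$, called a \emph{horizontal}. A run $p,\dots,q$ of a woman $w$ becomes the \emph{vertical} $[p-\frac13,q+\frac13]\times\{w\}$. The $2N$ endpoints of these segments are called \emph{ends}. Parallel segments are disjoint, and the crossings correspond exactly to the edges. The crossings corresponding to the current matching $M$ are its \emph{corners}.

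We call some points of each vertical of $w$ \emph{open}:
\begin{itemize}
\item all of them, if $w$ is unmatched or the run precedes the one containing $M(w)$;
\item those strictly above the corner, if the run contains $M(w)$;
\item none of them, otherwise.
\end{itemize}
Thus a crossing $(m,w)$ is open if and only if $w$ accepts~$m$. The open points of a vertical form an upper part of it, and this part only shrinks over time.

The \emph{tip} of a horizontal is its leftmost open point, or its right end if it has no open point. Tips only move to the right. If a horizontal carries the corner of a man $m$, then by stability its tip lies to the right of that corner. If this tip is a crossing, it is $(m,s_M(m))$.

\medskip
\noindent
{\bf Gaps.}
Fix an elimination turning $M$ into $M'$, and a vertical $g$ in column~$w$. A horizontal is \emph{released from $g$} if its tip lies on $g$ in $M$ but not in~$M'$. List these horizontals from top to bottom, and define the \emph{front} of each entry as its tip in~$M'$. If $g$ carries a corner of $M$ that is destroyed, append the horizontal of this corner, which lies below all the others. The front of the appended entry is its tip in~$M$. If that front is a crossing, then the man moves there, so it is a corner of~$M'$.

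Two consecutive entries of this list, in rows $a<b$, form a \emph{gap on $g$}. Its \emph{rectangle} is $[a,b]\times[w,x]$, where $x>w$ is the smaller of the columns of the two fronts. The gap is \emph{clean} if this closed rectangle contains no end, and \emph{dirty} otherwise. The points of $[a,b)\times\{w\}$ are open in $M$ but not in~$M'$. Hence the row intervals $[a,b)$ of all gaps on $g$, over all eliminations, are pairwise disjoint.

\begin{lemma}
\label{lem:clean}
The two fronts of a clean gap lie on the same vertical.
\end{lemma}
\begin{proof}
Some front lies in column $x$. It is not an end, so it lies on a vertical $g'$. As the gap is clean, $g'$ contains the whole right side of the rectangle.

Suppose that the lower front is $(b,x)$. In $M'$ this point is open or is a corner. In both cases $(a,x)$ is open in $M'$, so it is the upper front, as required.

Suppose instead that the lower front lies to the right of column $x$. Then the upper front $(a,x)$ is open in $M'$, while $(b,x)$ is not. So $g'$ carries a corner $(z,x)$ of $M'$ with $a<z\le b$. The horizontal of this corner has no end in the rectangle, and therefore contains $(z,w)$. By~\eqref{eq:star}, the point $(z,w)$ is not open in~$M$. This forces $z=b$, with the lower entry being the appended one. But then $b$ moves to $(b,x)$, which lies to the left of his tip in $M$, a contradiction.
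\qed
\end{proof}

One end can lie in the rectangles of many gaps. The next proof shows that if this happens twice at the same scale, then a tip or an open part makes progress by a constant factor.

\begin{lemma}
\label{lem:dirty}
The total number of dirty gaps is $O(N\log^2N)$.
\end{lemma}
\begin{proof}
For each dirty gap, choose an end $p$ in its rectangle $[a,b]\times[w,x]$.

If $p$ lies in row $a$ or $b$, then it is both the right end and the front of one of the two entries. The front of a given horizontal is its right end at most once as a released entry, and at most once as an appended entry. This accounts for at most $3N$ gaps.

For the other gaps, $p=(y,w+d)$ with $a<y<b$. Here $d\ge\frac13$, since the left side of the rectangle contains no end. Put $e=b-a$, and define the \emph{type} of the gap as $(p,\lfloor\log d\rfloor,\lfloor\log e\rfloor)$. There are $O(N\log^2N)$ types. Order the gaps of each type chronologically, and by decreasing $w$ within one elimination. Gaps of the same type have different values of $w$, since the point $(y,w)$ ceases to be open only once.

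It remains to bound the number of pairs $\gamma,\gamma'$ of consecutive gaps of the same type. We use primes for the data of the later gap~$\gamma'$. Let $h$ be the upper horizontal of $\gamma$, and let $\ell$ be the column of its left end.

\smallskip
\noindent\emph{Case 1: $w'<\ell$.}
Then $w-\ell<w-w'=d'-d<d$. In the elimination of $\gamma$, the tip of $h$ moves from column $w$ to a column at least $w+d$. Its distance from the left end of $h$ therefore more than doubles. This distance always lies between $\frac13$ and $n$, and $h$ is the upper entry of at most one gap per elimination. Hence this case occurs $O(\log N)$ times for each~$h$.

\smallskip
\noindent\emph{Case 2: $w'>\ell$.}
Since $w'<w+d\le x$, the point $(a,w')$ lies on~$h$. We claim that it is not open just before the elimination of~$\gamma'$. If that elimination is later than the one of $\gamma$, then the tip of $h$ has already reached column~$x$. If the two eliminations coincide, then $w'<w$ and the tip of $h$ is in column~$w$. This proves the claim.

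At the same moment, the lower point $(y,w')$ is open on the vertical $g'$ of~$\gamma'$. So the top end of $g'$ lies in a row $t>a$. It follows that $a'-t<y-a<e<2e'$, and hence
\[
b'-t=(a'-t)+e'>\tfrac32\,(a'-t).
\]
The gaps on $g'$ have disjoint row intervals, and $a'-t\ge\frac13$. Hence this case occurs $O(\log N)$ times for each~$g'$.

\smallskip
Thus there are only $O(N\log N)$ consecutive pairs, and the lemma follows.
\qed
\end{proof}

\subsection{Almost all moves are automatic}
\label{sec:auto}

Suppose that, in some elimination, man $a$ takes woman $w$ from man $b$, and $b$ moves to woman~$v$. If $a<b$, $w<v$, and the rectangle $[a,b]\times[w,v]$ contains no end, then we create a \emph{link} from the corner $(a,w)$ to the corner $(b,v)$. The link exists as long as both corners do.

\begin{lemma}
\label{lem:link}
While a link from $(a,w)$ to $(b,v)$ exists, the horizontal through $(a,w)$ has its tip on the vertical through $(b,v)$. In particular, $s_M(a)=v$ for the current matching~$M$. Moreover, if an elimination replaces the corner on a vertical $g$ by another corner on $g$, and all its gaps on $g$ are clean, then the new corner receives an outgoing link.
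\end{lemma}
\begin{proof}
Consider the elimination that creates the link. The left side of the link's rectangle lies on one vertical $g$. The list of $g$ begins in row $a$ and ends with the appended entry in row $b$, whose front is $(b,v)$. The rectangle of the lowest gap is contained in that of the link, so this gap is clean. By Lemma~\ref{lem:clean}, its upper front lies on the vertical through $(b,v)$. Repeating the argument upwards, we find that the new tip in row $a$ lies on this vertical. It stays there as long as $v$ keeps her partner.

For the last statement, Lemma~\ref{lem:clean} puts all fronts on one vertical. The rectangles of the gaps then cover the rectangle required for the link.
\qed
\end{proof}

A move is \emph{automatic} if the corner that the man leaves has an outgoing link, and \emph{manual} otherwise.

\begin{theorem}
\label{thm:manual}
In a strict bipartite system encoded with $N$ runs, any sequence of eliminations starting from the initial state contains $O(N\log^3N)$ manual moves.
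\end{theorem}
\begin{proof}
Call a move of $m$ to $w$ \emph{straight} if both $m$ and $w$ were matched before and, for each of them, the old and the new partner lie in the same run. Call all other moves \emph{jumps}. Automatic moves are straight. Men only descend in their lists and women only ascend, so there are $O(N)$ jumps.

For a state $M$, define a forest $F_M$ on the verticals. If $g$ carries a corner whose horizontal has its tip on a vertical $g'$, then $g'$ is the parent of $g$, and we draw an arc from $g$ to~$g'$. A parent always lies in a larger column than its children. The same will hold in all intermediate graphs below, so they are forests too. By Lemma~\ref{lem:link}, every link corresponds to an arc, which we \emph{mark}.

An arc from $g$ to $g'$ is \emph{heavy} if the subtree of $g$ contains more than half of the nodes of the subtree of $g'$, and \emph{light} otherwise. A directed path has at most $\log N$ light arcs, and at most one heavy arc enters any node. Therefore at most $1+\log N$ heavy arcs enter a directed path from outside. Let $\Phi$ be the number of unmarked heavy arcs. Initially $\Phi=0$.

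A \emph{transfer} takes a root, or a set of children of one node, and either gives them a common new parent or makes them roots. A transfer increases $\Phi$ by $O(\log N)$. Indeed, when we detach children from $g$, each arc that becomes heavy enters the path from $g$ to its root from outside. When we attach children to $g'$, each new heavy arc either enters $g'$ or was a light arc on the path from $g'$ to its root.

Now consider an elimination turning $M$ into~$M'$. Its straight moves follow arcs of $F_M$, and partition the verticals carrying destroyed corners into maximal directed paths $P=(g_1,\dots,g_t)$, where $t\ge1$. The man on $g_t$ jumps, so there are $O(N)$ such paths over all eliminations. Call $g_2,\dots,g_{t-1}$ \emph{inner}, and call every other vertical whose open part changes \emph{outer}. An outer vertical is the first or last node of a path, receives a jumping man, or loses all its open points. Summed over all eliminations, there are thus $O(N)$ outer verticals. We turn $F_M$ into $F_{M'}$ in three steps.

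\smallskip
\noindent\emph{Step 1: the paths.}
Process the paths $P$ one at a time. Mark all arcs of $P$, and unmark all other arcs entering~$P$. Next, for each inner node $g_i$, consider those children of $g_i$ in $F_M$, other than $g_{i-1}$, whose corners lie on horizontals released from~$g_i$. Make them children of~$g_{i+1}$. The men on these children do not move, since the woman of $g_i$ receives only one man. In particular, the other paths stay intact.

Only arcs whose head lies on $P$ can change their status. Afterwards, at most $1+\log N$ of these are heavy and unmarked. Before, each manual move along $P$ used an unmarked arc, and at most $\log N$ of those arcs were light. Hence the number of manual moves along $P$, plus the change in $\Phi$, is at most $1+2\log N$.

\smallskip
\noindent\emph{Step 2: the parents.}
Give each outer vertical its parent in $F_{M'}$, or make it a root, by a separate transfer. Any other vertical can have a wrong parent only if its corner in $M'$ lies on a horizontal released from some vertical~$g$. For fixed $g$, all these verticals currently have the same parent. This parent is $g$ if $g$ is outer. It is $g_{i+1}$ if $g=g_i$ is inner, in which case $g_i$ is itself one of these verticals.

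Cut the list of $g$ into blocks at its dirty gaps. By Lemma~\ref{lem:clean}, one transfer per block corrects all these parents. If $g=g_i$ is inner, the lowest block needs no transfer, because it contains the appended entry, whose front lies on~$g_{i+1}$. So the number of transfers is at most the number of dirty gaps plus twice the number of outer verticals.

\smallskip
\noindent\emph{Step 3: the marks.}
On each path, unmark the arc leaving $g_1$, as well as the arc leaving any inner node that has a dirty gap. By Lemma~\ref{lem:link}, the remaining marks from Step~1 correspond to links of~$M'$. Each older remaining mark belongs to a link whose head survives. Its tail survives too, since the man there could only have moved along the link. Finally, mark all other links of $M'$, which does not increase~$\Phi$.

\smallskip
Let $D$ be the total number of dirty gaps. Summing over all eliminations and using $\Phi\ge0$, we find that there are $O((N+D)\log N)$ manual moves. Lemma~\ref{lem:dirty} completes the proof.
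\qed
\end{proof}

We also record that \emph{every elimination contains a jump}, since straight moves increase the column and cannot form a cycle. In particular, there are $O(N)$ eliminations, and every rotation takes some agent to a different run.

\subsection{The algorithm}
\label{sec:algorithm}

Each corner has at most one incoming and one outgoing link. The links therefore partition the matching into paths, which we call \emph{chains}. Both coordinates increase along a chain, and all its corners were created by the same elimination. We store the chains using the next lemma.

\begin{lemma}
\label{lem:ds}
Disjoint sequences $(a_1,w_1),\dots,(a_t,w_t)$ of pairs, each increasing in both coordinates, can be maintained under the following operations in amortized time $\log^{O(1)}n$ per operation:
\begin{itemize}
\item create a one-pair sequence, split a sequence, or concatenate two sequences if the result is increasing;
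\item find the sequence, position, and partner of an agent, or the first pair of a sequence below a given row;
\item \emph{shift} a sequence to $(a_1,w_2),\dots,(a_{t-1},w_t)$, removing $a_t$ and $w_1$;
\item set or cancel an \emph{alarm} $\delta$ on a woman whose partner is larger than~$\delta$. A woman has at most one alarm. It is reported and removed as soon as a shift gives her a partner at most~$\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Keep the men and the women of a sequence in two separate balanced trees with subtree sizes. Partners are determined by position, so a shift consists of two deletions. Only the alarms need further work.

For a woman $w$ with alarm $\delta$, let $J(w)$ be the largest dyadic interval that contains her partner and consists of integers larger than~$\delta$. Her partner only decreases, so $J(w)$ changes $O(\log n)$ times before the alarm is reported. We maintain a counter for $w$: the number of men of her sequence who precede her partner and belong to~$J(w)$. A shift decreases all counters of the sequence by one. A counter becomes negative exactly when the partner leaves $J(w)$. We then either report the alarm, or recompute $J(w)$ and the counter.

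Suppose that we append a sequence $B$ to a sequence~$A$. The counter of a woman $w$ in $B$ changes only if $J(w)$ contains the last man of~$A$. For each level there is one dyadic interval $J$ containing this man. The affected women are those whose interval has this level and who lie in the prefix of $B$ with partners in~$J$. Their counters all increase by the number of men of $A$ in~$J$. A split reverses these changes.

It therefore suffices to store at each node of the women's tree, separately for each level, the minimum counter in its subtree and a pending addition. All the range additions above, and the search for each negative counter, then take polylogarithmic time.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:simulate}]
We run Algorithm~\ref{alg:process}. By Lemma~\ref{lem:phase1} and Proposition~\ref{prop:rot}, it produces the two matchings and a linear extension. We show that it can be run in $\Ot(N)$ time.

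\medskip
\noindent
{\bf Deadlines.}
The \emph{deadline} of a link with rectangle $[a,b]\times[w,v]$ is the largest row $\delta<a$ that contains an end in the column range $[w,v]$. It exists because the vertical through $(a,w)$ has a top end. We keep the alarm $\delta$ on~$w$. A static range tree on the ends lets us test rectangles for emptiness and compute deadlines in polylogarithmic time.

\medskip
\noindent
{\bf Performing an elimination.}
By Lemma~\ref{lem:link}, the corners destroyed by an elimination form suffixes of distinct chains. In each suffix, exactly the last man makes a manual move. We split off these suffixes and shift them, which performs all automatic moves. For each manual move that leaves the man matched, we create a one-pair sequence.

It remains to determine the new links. Let $(a_1,w_1),\dots,(a_t,w_t)$ be one of the suffixes. Two consecutive automatic moves create corners $(a_i,w_{i+1})$ and $(a_{i+1},w_{i+2})$. Their rectangle has the same columns as that of the old link from $(a_{i+1},w_{i+1})$ to $(a_{i+2},w_{i+2})$, and lies directly above it. So it contains an end if and only if the alarm on $w_{i+1}$ is reported. In that case we split the sequence there. Otherwise the new link inherits the old deadline.

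Every other pair of consecutive moves includes a manual move. We test its rectangle directly and, if it yields a link, concatenate the two sequences and set an alarm. Alarms of discarded links are cancelled. Altogether we perform $O(1)$ operations per manual move and per reported alarm, and we set $O(1)$ alarms per manual move. By Theorem~\ref{thm:manual} and Lemma~\ref{lem:ds}, this takes $\Ot(N)$ time. All changes of run occur in manual moves, so we can record them.

\medskip
\noindent
{\bf Computing tips.}
We cannot afford to update all open parts explicitly. We maintain two families of open points instead.
\begin{itemize}
\item[(A)] For each chain $C=((a_1,w_1),\dots,(a_t,w_t))$ and each integer $y$ with $a_1\le y<a_t$, we take the point $(y,c_C(y))$, where $c_C(y)$ is the column of the first corner of $C$ strictly below row~$y$. These points lie on the right sides of the rectangles of the links.
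\item[(B)] For each vertical whose corner has an incoming link with deadline $\delta$, we take its part in rows at most~$\delta$. For every other vertical, we take its whole open part.
\end{itemize}

Every tip that is a crossing belongs to (A) or~(B). Otherwise it would be a point $(y,v)$ on the vertical of the head of a link from $(a,w)$ to $(b,v)$, with $\delta<y<a$. There is no end in $(\delta,a]\times[w,v]$. Hence the horizontal through $(y,v)$ and the vertical through $(a,w)$ both contain $(y,w)$. This point is open and lies to the left of the tip, a contradiction. So it suffices to find, in a given row, the first point of (A) or (B) to the right of a given column.

For (B), we use a segment tree over the rows, whose nodes store their vertical pieces in search trees ordered by column. A piece changes only at a manual move, a split, or a concatenation, or when its vertical loses all open points. This gives $\Ot(N)$ updates.

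For (A), we use a second segment tree, in which a chain is a single object covering the rows $a_1,\dots,a_t-1$. The left-to-right order of two chains is the same in all rows that they both cover. Indeed, from row $y-1$ to row $y$ the value $c_C$ changes only for the chain containing man~$y$. It changes from the column of his corner to that of his tip, and there is no open point in between. Each node can therefore keep its chains in a search tree, evaluating $c_C(y)$ by Lemma~\ref{lem:ds} when needed. We delete the affected chains before an elimination and insert the resulting ones after it, again with $\Ot(N)$ updates in total.

Thus a tip can be found in polylogarithmic time. To compute $s_M(m)$, we examine the horizontals of $m$ in order, permanently discarding those without an open point. There are at most $N$ discards overall.

\medskip
\noindent
{\bf Finding the eliminations.}
We keep the current walk on a stack, as a sequence of suffixes of distinct chains. In Phase~1 these are preceded by the man to be admitted. We repeatedly compute $w=s_M(m)$ for the last man $m$ of the walk.

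Suppose that $w$ is matched. If her chain is not on the stack, we push its suffix starting at~$w$. If it is on the stack, then the suffix starting at $w$ and all later entries form a cycle. We eliminate this cycle and remove its corners from the stack. What remains is still a walk consisting of suffixes of chains, because its women have kept their partners and no point has become open.

Suppose that $w$ is unmatched or undefined. In Phase~1 we eliminate the path. In Phase~2, no man whose walk leads to $m$ can ever move again, as unmatched women stay unmatched. We then declare all chains on the stack \emph{final} and empty the stack. We do the same whenever the walk reaches a final chain. When the stack is empty in Phase~2, we start again from any chain that is not final, until there is none.

For each pushed suffix, either its last man later makes a manual move and leaves the stack, or its chain becomes final. The number of pushes is therefore at most the number of manual moves plus~$n$. Each computation of $s_M$ leads to a push, an elimination, or a new final chain. Hence there are $\Ot(N)$ such computations, and the theorem follows.
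\qed
\end{proof}

\section{Applications}
\label{sec:applic}

We now derive the remaining parts of Theorem~\ref{thm:main}. First we show that the short reports of Theorem~\ref{thm:simulate} suffice to recover any stable matching.

\begin{lemma}
\label{lem:recover}
Given the output of Theorem~\ref{thm:simulate} and a down-set $R$ of the rotation poset, the stable matching $M$ with $R(M)=R$ can be computed in $\Ot(N)$ time.
\end{lemma}
\begin{proof}
Start from the man-optimal stable matching and apply the recorded changes of run for the rotations in $R$, in order. This gives, for each matched agent, the run containing its partner in~$M$. Delete all other runs and all unmatched agents. The matching $M$ is stable in the remaining system.

All remaining lists follow the master list, so the stable matching is unique: each man in turn takes his best available neighbor. We find it by sweeping the rows, keeping in a search tree the available women whose run contains the current row.
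\qed
\end{proof}

\subsection{Stable roommates}

We pass to the bipartite double cover, as in~\cite{DM10}, and select rotations by the rule that Aspvall, Plass, and Tarjan~\cite{APT79} used for 2-SAT. This rule needs only a linear extension of the poset.

\begin{proof}[of Theorem~\ref{thm:main}(i)]
Replace each agent $v$ by a man $v'$ and a woman $v''$, both using the list of $v$ on the opposite side. The resulting bipartite system has $2N$ runs. Exchanging the sides maps each stable matching $M$ to a stable matching~$M^T$. The stable matchings of $\I$ correspond exactly to those with $M=M^T$. We apply Theorem~\ref{thm:simulate} to the bipartite system.

Each rotation $\rho$ takes a copy of some agent $v$ across a boundary between two consecutive runs. By symmetry, the other copy of $v$ also has stable partners on both sides of this boundary. So a unique rotation $\bar\rho$ takes that copy across it. The reports let us find $\bar\rho$ for all $\rho$ in $O(N)$ time. Men cross a boundary towards worse partners and women towards better ones, and hence
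\begin{equation}
\label{eq:dual}
\rho\in R(M)\iff\bar\rho\notin R(M^T)\qquad\text{for every stable matching } M.
\end{equation}
In a poset, $\sigma\le\rho$ holds if and only if every down-set containing $\rho$ contains~$\sigma$. Thus~\eqref{eq:dual} determines $\bar\rho$ uniquely, and shows that $\rho\mapsto\bar\rho$ is an order-reversing involution. It also shows that $M=M^T$ if and only if $\rho\in R(M)\Leftrightarrow\bar\rho\notin R(M)$ for all~$\rho$.

If $\rho=\bar\rho$ for some $\rho$, then $\I$ has no stable matching. Otherwise let $t(\rho)$ be the position of $\rho$ in the computed linear extension, and put $R=\{\rho:t(\rho)<t(\bar\rho)\}$. This set contains exactly one rotation from each pair $\{\rho,\bar\rho\}$. It is a down-set, since $\sigma\le\rho\in R$ implies
\[
t(\sigma)\le t(\rho)<t(\bar\rho)\le t(\bar\sigma).
\]
Lemma~\ref{lem:recover} now yields a stable matching with $M=M^T$.
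\qed
\end{proof}

\subsection{The rotation poset and egalitarian stable matchings}

\begin{proof}[of Theorem~\ref{thm:main}(iii)]
We represent the arcs of Proposition~\ref{prop:rot}(c). Label each chain with the elimination that created it. The arcs of type~1 are then obtained by recording one arc for each shifted suffix whose label is a rotation.

For type~2, call a link \emph{used} if an automatic move is made along it. Consider a used link with rectangle $[a,b]\times[w,v]$, created by an elimination $\tau$ and used by~$\tau'$. The left and bottom sides of the rectangle are the changes of partner of $w$ and $b$ in~$\tau$. The top and right sides are those of $a$ and $v$ in~$\tau'$. If $\tau$ is a rotation, then $\tau\to\tau'$ is an arc of type~1. We make two observations.

\smallskip
\noindent
(1) \emph{If a woman $u$ with $w<u<v$ passes $a$ in a rotation $\sigma$, then she also passes $b$ in~$\sigma$, and $\sigma$ is not later than~$\tau$.}
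By Lemma~\ref{lem:link}, she does not accept $a$ after $\tau$, which gives the second claim. Her run containing $a$ contains all of $a,\dots,b$. Let $z$ be her partner just before~$\sigma$. We have $z\ne b$, since $b$ holds the better woman $w$ just before~$\tau$. If $a<z<b$, then the horizontal through $(z,u)$ contains $(z,w)$, which is open until~$\tau$. This contradicts the stability of the state before~$\sigma$. So she ranks $z$ below~$b$.

\smallskip
\noindent
(2) \emph{If a man $z$ with $a<z<b$ passes $w$ in a rotation $\rho$, then he also passes $v$ in~$\rho$.}
As $w$ accepts him until $\tau$, the rotation $\rho$ is later than~$\tau$. His run containing $w$ contains all of $w,\dots,v$. He cannot move to a woman $u$ with $w<u<v$, because she would then also accept $a$ after $\tau$, contrary to Lemma~\ref{lem:link}. He cannot move to $v$, whose partner changes directly from $b$ to~$a$.

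\smallskip
Now let $\sigma\to\rho$ be an arc of type~2. If the man's move is automatic, then it is the top side of a link with $\tau'=\rho$. By~(1), the arc is implied by an arc $\sigma\to\tau$ of type~2 and the arc $\tau\to\rho$ of type~1. Repeating this, we may assume that the man's move is manual.

Next, if the woman's change is the left side of a used link, then $\sigma=\tau$. By~(2), the arc is implied by the arc $\tau\to\tau'$ of type~1 and an arc $\tau'\to\rho$ of type~2 that involves the same move of the man. Repeating this, we may also assume that the woman's change is not the left side of a used link.

The algorithm handles each such change of a woman individually. Either the test for a link fails, or an alarm is reported, or the link is later destroyed by splitting off a suffix, or it is one of the fewer than $n$ links present at the end. We can thus record these changes and all manual moves, together with their rotations, in $\Ot(N)$ time. The entries passed in one of them form one interval for each run involved. Since an agent crosses each boundary between runs at most once, there are $\Ot(N)$ intervals in total.

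We represent the resulting arcs through auxiliary vertices $(I,J)$, where $I$ is a dyadic interval of men and $J$ is a dyadic interval of women. Decompose each recorded interval into dyadic intervals. If $w$ passes such a piece $I$ in $\sigma$, add an arc from $\sigma$ to $(I,J)$ for each dyadic $J\ni w$. If $m$ passes such a piece $J$ in $\rho$, add an arc from $(I,J)$ to $\rho$ for each dyadic $I\ni m$. We create only the auxiliary vertices that occur in these arcs.

A path $\sigma\to(I,J)\to\rho$ exists exactly when, for some edge $\{m,w\}$, it was recorded that $w$ passes $m$ in $\sigma$ and that $m$ passes $w$ in~$\rho$. Each interval contributes $O(\log^2n)$ arcs, so the digraph has the required size.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(iv)]
Give each rotation a weight equal to the change that it causes in the sum of positions. The automatic moves of a suffix $(a_1,w_1),\dots,(a_t,w_t)$ keep every agent within a run, so their contributions telescope to
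\[
(w_t-w_1)-(a_t-a_1).
\]
The contribution of a manual move is obtained from prefix sums of the run lengths. Hence all weights can be computed in $\Ot(N)$ time.

As in~\cite{ILG87}, an egalitarian stable matching corresponds to a down-set of minimum weight. Give weight zero to the auxiliary vertices of the digraph from part~(iii). We then need a minimum-weight vertex set closed under taking predecessors, which is found by one minimum cut computation on a network with $\Ot(N)$ arcs and polynomially bounded integer capacities. On networks with $E$ arcs and such capacities, the deterministic algorithm of van den Brand et al.~\cite{BCK23} takes $E^{1+o(1)}$ time. Lemma~\ref{lem:recover} recovers the matching.
\qed
\end{proof}

\section{Summary and further research}
\label{sec:summary}

Table~\ref{tab:summary} compares our bounds with those obtained by expanding the lists. It shows that the efficiency of a master list survives any number of anomalies, at a cost per anomaly that is polylogarithmic for the first three problems.

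\begin{table}[t]
\caption{Running times for strict preferences. The last two columns assume that a run encoding is given. In the last column, the lists are complete and the encoding is that of Lemma~\ref{lem:dist}.}
\label{tab:summary}
\centering
\begin{tabular}{l@{\hspace{8pt}}c@{\hspace{8pt}}c@{\hspace{8pt}}c}
problem & explicit lists & $N$ runs & $k$ exceptional edges\\
\hline
stable roommates & $O(n^2)$ \cite{Irv85} & $\Ot(N)$ & $\Ot(n+k)$\\
man-optimal (bipartite) & $O(n^2)$ \cite{GS62} & $\Ot(N)$ & $\Ot(n+k)$\\
rotation poset (bipartite) & $O(n^2)$ \cite{Gus87} & $\Ot(N)$ & $\Ot(n+k)$\\
egalitarian (bipartite) & $n^{2+o(1)}$ \cite{ILG87,BCK23} & $N^{1+o(1)}$ & $(n+k)^{1+o(1)}$
\end{tabular}
\end{table}

We have not optimized the logarithmic factors, and we do not know the exact worst-case number of manual moves. Our geometric argument needs all runs on one side to come from one order and to follow its direction. It would be interesting to allow reversed runs, or runs from two unrelated master lists on each side. The latter would cover the two-list problem left open in~\cite{KMPS19}. Finally, one may ask whether popular matchings of maximum size, or strongly stable matchings in the presence of ties, can also be found in time near-linear in the number of runs.

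\end{document}
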